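\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divv}{div}
\newcommand{\RT}{\mathcal{RT}}

\title{A Short Convergence Proof for Structure-Preserving\\ Optimal Control of Maxwell's Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antil, Owusu-Agyemang, Khandelwal, Adriazola, and Ridzal discretized an unconstrained linear-quadratic tracking problem for the time-dependent Maxwell system by N\'ed\'elec and Raviart--Thomas elements and the Crank--Nicolson method, and showed that the discrete optimal controls converge.
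We give a shorter proof under their hypotheses: shape-regular meshes of a Lipschitz domain, bounded symmetric material tensors, uniformly elliptic permittivity and permeability, nonnegative conductivity, $L^2$ data, and positive control costs.
The scheme does not change when the Raviart--Thomas space is replaced by all of $L^2$.
After this replacement, projecting only the electric part of a regular trajectory produces an exact discrete solution with nearby data, so stability yields strong convergence of the states, uniformly in time.
Time reversal gives strong convergence of the adjoint solution operators, and one inequality then gives strong convergence of the optimal controls.
The argument needs no compactness, no Gr\"onwall lemma, and no relation between mesh size and time step.
\end{abstract}

\section{Introduction}

In electromagnetic control problems such as source cloaking, materials are discontinuous and currents are only square integrable.
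The fields then have no spatial smoothness to which interpolation estimates could be applied, and the convergence of a numerical method requires a separate argument.

This paper concerns the problem studied by Antil, Owusu-Agyemang, Khandelwal, Adriazola, and Ridzal~\cite{AOKAR},
\begin{equation}\label{eq:objective}
\min_{z\in Z}\ \frac12\int_0^T\Big(\|\varepsilon^{\frac12}(E-E_d)\|_{L^2(\Omega_{\rm obs})}^2+\|\mu^{-\frac12}(B-B_d)\|_{L^2(\Omega_{\rm obs})}^2\Big)\,dt+\frac12\|z\|_Z^2 ,
\end{equation}
where the electric field $E$ and the magnetic flux density $B$ satisfy
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&\varepsilon\partial_tE-\curl(\mu^{-1}B)+\sigma E=f:=I_{\rm src}+\chi_{\Omega_{\rm ctrl}}\curl z&&\text{in }\Omega\times(0,T),\\
&\partial_tB+\curl E=0&&\text{in }\Omega\times(0,T),\\
&E\times\nu=0&&\text{on }\partial\Omega\times(0,T),\\
&E(0)=E_0,\quad B(0)=B_0&&\text{in }\Omega .
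\end{aligned}
\right.
\end{equation}
The control space is $Z:=L^2(0,T;H(\curl;\Omega_{\rm ctrl}))$, with the Hilbert norm
\[
\|z\|_Z^2:=\int_0^T\big(\alpha_1\|z\|_{L^2(\Omega_{\rm ctrl})}^2+\alpha_2\|\curl z\|_{L^2(\Omega_{\rm ctrl})}^2\big)\,dt,\qquad\alpha_1,\alpha_2>0 .
\]
In~\cite{AOKAR} the state is discretized by N\'ed\'elec and Raviart--Thomas (RT) elements and Crank--Nicolson (CN) steps.
The discrete controls are N\'ed\'elec fields that are piecewise constant in time.
The main result, \cite[Theorem~7]{AOKAR}, is that the discrete optimal controls converge strongly in $Z$ to the solution of \eqref{eq:objective}--\eqref{eq:state}, for $L^\infty$ coefficients and $L^2$ data.
It rests on the weak-$*$ convergence of the forward scheme, \cite[Theorem~2]{AOKAR}.

\paragraph{Main contributions.}
We reprove both theorems under the hypotheses of~\cite{AOKAR}; see Assumptions~\ref{ass:data} and~\ref{ass:disc}.
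The proof has three steps.
First, we replace the RT space by $L^2(\Omega)^3$, which leaves the discrete solution unchanged.
If $(E,B)$ lies in the domain of the Maxwell operator and $r_hE$ is a N\'ed\'elec projection of $E$, then $(r_hE,B)$ is now both a discrete field and an element of that domain.
Consistency is therefore immediate, however rough the coefficients are, and the states converge in $L^2$ uniformly in time (Theorem~\ref{thm:forward}).
Second, the adjoint of the discrete solution operator is the same operator with time and the sign of $B$ reversed, so it converges strongly as well (Lemma~\ref{lem:adjoint}).
Third, let $\mathcal J$ and $\mathcal J_h$ be the reduced costs, $\bar z$ and $\bar z_h$ their minimizers, and $P_h$ the orthogonal projection onto the discrete controls.
Then
\[
\|P_h\bar z-\bar z_h\|_Z\le\|\nabla\mathcal J_h(P_h\bar z)\|_Z\longrightarrow\|\nabla\mathcal J(\bar z)\|_Z=0 ,
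\]
which gives the main result (Theorem~\ref{thm:control}).

\paragraph{Relation to prior work.}
The proof in~\cite{AOKAR} builds on the semi-discrete analysis in~\cite{Antil}.
It uses a discrete Gr\"onwall argument, extracts weak-$*$ limits, shows that two time reconstructions have the same limit, and identifies that limit as a weak solution.
It then upgrades weak to strong convergence twice: for the states through a continuous energy identity, and for the controls through a second compactness argument and convergence of norms.
None of these steps is needed here, and we invoke no result of~\cite{AOKAR} or~\cite{Antil}.
Besides basic facts on Hilbert and Sobolev spaces, we quote classical semigroup theory for the continuous equation and standard interpolation properties of the finite elements.

The individual tools are known.
Deducing convergence from stability and from consistency on a dense set is the method of Lax and Richtmyer~\cite{LR}; see~\cite{BSTW} for a recent abstract version.
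The discrete Faraday law is known to hold pointwise for these elements, and \cite[Lemma~2]{AOKAR} uses this to obtain the magnetic Gauss law.
Error estimates for smooth solutions, based on comparison with projections, go back to Monk~\cite{Monk93} and Makridakis and Monk~\cite{MM}.
Uniform-in-time convergence is proved in~\cite{WY,RY} for implicit Euler discretizations of nonlinear Maxwell systems with more regular data.
The role of adjoint convergence in linear-quadratic control is classical~\cite{Gibson,BIP}.
So is the description of the Maxwell adjoint by time reversal, a form of reciprocity; see~\cite{Dorn}, and~\cite{Lee,WDK} for time reversal in other discrete adjoint problems.
Maxwell control with compatible elements is also studied in~\cite{BHKKLT}, with an emphasis on topology.
Our contribution is to use the enlarged magnetic space so that these tools combine into a short proof for rough data.

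\paragraph{Organization.}
Section~\ref{sec:background} writes \eqref{eq:state} as an evolution equation.
Section~\ref{sec:forward} treats the forward scheme.
Section~\ref{sec:ocp} sets up the reduced problem, and Section~\ref{sec:discrete} proves the main theorem.
Appendix~\ref{sec:appendix} checks that the spaces and initial values of~\cite{AOKAR} have the properties we use.

\section{Background and preliminaries}\label{sec:background}

\begin{assumption}\label{ass:data}
The data are as follows.
\begin{itemize}
\item $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain, $\Omega_{\rm ctrl},\Omega_{\rm obs}\subseteq\Omega$ are open, and $T,\alpha_1,\alpha_2>0$.
\item $\varepsilon,\mu,\sigma\in L^\infty(\Omega;\mathbb R^{3\times3})$ are symmetric, $\varepsilon$ and $\mu$ are uniformly positive definite, and $\sigma\ge0$.
\item $I_{\rm src},E_d,B_d\in L^2(0,T;L^2(\Omega)^3)$, and $E_0,B_0\in L^2(\Omega)^3$ with $\divv B_0=0$.
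\end{itemize}
\end{assumption}

Fields given on subsets of $\Omega$ are extended by zero, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)^3$.
The energy space is $X:=L^2(\Omega)^3\times L^2(\Omega)^3$, with
\[
\big((E,B),(e,b)\big)_X:=(\varepsilon E,e)+(\mu^{-1}B,b).
\]
The Maxwell operator and its domain are
\begin{align*}
A(E,B)&:=\big(\varepsilon^{-1}(\sigma E-\curl(\mu^{-1}B)),\ \curl E\big),\\
D&:=\{(E,B)\in X:\ E\in H_0(\curl;\Omega),\ \mu^{-1}B\in H(\curl;\Omega)\}.
\end{align*}
We give $D$ the norm $\|E\|_{H(\curl)}+\|\mu^{-1}B\|_{H(\curl)}$, which is equivalent to the graph norm.
Since $H_0(\curl;\Omega)$ is the closure of $C_c^\infty(\Omega)^3$ in $H(\curl;\Omega)$, the curl operators with these two domains are adjoint to each other in $L^2(\Omega)^3$.
Thus $A$ is the sum of a skew-adjoint operator and the bounded, self-adjoint, nonnegative operator $(E,B)\mapsto(\varepsilon^{-1}\sigma E,0)$.
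In particular, $A^*$ also has domain $D$.

On $V:=H_0(\curl;\Omega)\times L^2(\Omega)^3$ we use the bilinear form
\[
a\big((E,B),(e,b)\big):=(\sigma E,e)-(\mu^{-1}B,\curl e)+(\curl E,\mu^{-1}b).
\]
With $\theta(E,B):=(E,-B)$, it satisfies, for $u,v\in V$ and $w\in D$,
\begin{equation}\label{eq:form}
a(v,v)\ge0,\qquad a(w,v)=(Aw,v)_X,\qquad a(u,\theta v)=a(v,\theta u).
\end{equation}
These three properties will give stability, consistency, and reciprocity, respectively.

\begin{definition}[Weak solution]\label{def:weak}
Let $y_0\in X$ and $g\in L^1(0,T;X)$.
A function $y\in C([0,T];X)$ is a weak solution with data $(y_0,g)$ if $y(0)=y_0$ and, for each $v\in D$, the function $(y,v)_X$ is absolutely continuous with
\[
\frac{d}{dt}(y,v)_X+(y,A^*v)_X=(g,v)_X\qquad\text{a.e.\ in }(0,T).
\]
\end{definition}

For $y=(E,B)$, $g=(\varepsilon^{-1}f,0)$, and $v=(\psi,\mu\phi)$, this says
\[
\frac{d}{dt}(\varepsilon E,\psi)+(\sigma E,\psi)-(\mu^{-1}B,\curl\psi)=(f,\psi),\qquad
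\frac{d}{dt}(B,\phi)+(E,\curl\phi)=0
\]
for all $\psi\in H_0(\curl;\Omega)$ and $\phi\in H(\curl;\Omega)$.
This is the weak form of \eqref{eq:state} in \cite[Definition~1]{AOKAR}, with $\varepsilon\partial_tE$ understood as $\partial_t(\varepsilon E)$.
For square-integrable $f$, the two equations show that $\partial_t(\varepsilon E)$ and $\partial_tB$ are square integrable with values in the duals of the test spaces.
Taking $\phi\in\nabla C_c^\infty(\Omega)$ shows that $\divv B$ is constant in time.

\begin{theorem}[Well-posedness and regular trajectories]\label{thm:wp}
Under Assumption~\ref{ass:data}, each $(y_0,g)\in X\times L^1(0,T;X)$ has a unique weak solution $y$, and
\begin{equation}\label{eq:stab}
\max_{0\le t\le T}\|y(t)\|_X\le\|y_0\|_X+\|g\|_{L^1(0,T;X)}.
\end{equation}
Each $w\in C^1([0,T];D)$ is the weak solution with data $(w(0),w'+Aw)$, and these data are dense in $X\times L^1(0,T;X)$.
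\end{theorem}

\begin{proof}
We use two classical results.
If $A$ is closed and densely defined, and both $-A$ and $-A^*$ are dissipative, then $-A$ generates a strongly continuous contraction semigroup and the domain $D(A^2)$ is dense \cite[Ch.~1, Cor.~4.4 and Thm.~2.7]{Pazy}.
If $-A$ generates a strongly continuous semigroup, then the weak solution with test functions in $D(A^*)$ exists, is unique, and equals
\[
y(t)=e^{-tA}y_0+\int_0^te^{-(t-s)A}g(s)\,ds;
\]
see~\cite{Ball}.
Both results apply to our $A$, and the formula gives \eqref{eq:stab}.

A function $w\in C^1([0,T];D)$ satisfies Definition~\ref{def:weak} because $(w,A^*v)_X=(Aw,v)_X$.
Finally, the data $y_0\in D(A^2)$, $g\in C([0,T];D(A^2))$ are dense in $X\times L^1(0,T;X)$.
For such data the formula gives $y\in C([0,T];D(A^2))$, so $y'=g-Ay\in C([0,T];D)$ and $y\in C^1([0,T];D)$.
\end{proof}

\section{Numerical method for the forward problem}\label{sec:forward}

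All limits are taken along an arbitrary sequence $(h,\Delta t)\to(0,0)$, and a subscript $h$ may indicate dependence on both parameters.

\subsection{Spatial discretization}

Let $\mathcal N_h^0\subset H_0(\curl;\Omega)$, $\RT_h\subset H(\divv;\Omega)$, and $\mathcal Z_h\subset H(\curl;\Omega_{\rm ctrl})$ be the finite-dimensional spaces for $E$, $B$, and $z$.
We use only the following properties.
Proposition~\ref{prop:fem} verifies them for the discretization of~\cite{AOKAR}.

\begin{assumption}\label{ass:disc}
The discrete spaces and initial values satisfy:
\begin{enumerate}[(i)]
\item $\curl\mathcal N_h^0\subset\RT_h$;
\item every field in $H_0(\curl;\Omega)$ is an $H(\curl)$-limit of fields in $\mathcal N_h^0$, and every field in $H(\curl;\Omega_{\rm ctrl})$ is an $H(\curl)$-limit of fields in $\mathcal Z_h$;
\item $(E_h^0,B_h^0)\in\mathcal N_h^0\times\RT_h$ converges to $(E_0,B_0)$ in $X$.
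\end{enumerate}
\end{assumption}

We work in the closed subspace
\[
X_h:=\mathcal N_h^0\times L^2(\Omega)^3\subset V
\]
of $X$, whose magnetic component is not discretized.
Let $r_h$ be the $H(\curl)$-orthogonal projection of $H_0(\curl;\Omega)$ onto $\mathcal N_h^0$, and put $R_h(E,B):=(r_hE,B)$.
By Assumption~\ref{ass:disc}(ii), every $w\in D$ satisfies
\begin{equation}\label{eq:Rh}
R_hw\in D\cap X_h,\qquad\|R_hw\|_D\le\|w\|_D,\qquad\|R_hw-w\|_D\to0 .
\end{equation}

\subsection{Time discretization}

Put $\Delta t=T/N$, $t^n=n\Delta t$, and $I_n=(t^n,t^{n+1}]$.
For a sequence $(y^n)_{n=0}^N$, write $\delta_ty^{n+1}=(y^{n+1}-y^n)/\Delta t$ and $y^{n+\frac12}=\frac12(y^n+y^{n+1})$.
Its midpoint lift $y^{1/2}$ equals $y^{n+\frac12}$ on $I_n$, and $y^{\rm pl}$ is its piecewise linear interpolant.
For a continuous function $w$, this notation refers to the samples $w^n=w(t^n)$.

\subsection{Fully discrete Crank--Nicolson scheme}

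The scheme of~\cite{AOKAR} determines $(E_h^{n+1},B_h^{n+1})\in\mathcal N_h^0\times\RT_h$, for $0\le n<N$, from
\begin{subequations}\label{eq:CN}
\begin{align}
(\varepsilon\delta_tE_h^{n+1}+\sigma E_h^{n+\frac12},\psi)-(\mu^{-1}B_h^{n+\frac12},\curl\psi)&=\frac1{\Delta t}\int_{I_n}(f,\psi)\,dt&&\forall\psi\in\mathcal N_h^0,\label{eq:ampere}\\
(\delta_tB_h^{n+1}+\curl E_h^{n+\frac12},\phi)&=0&&\forall\phi\in\RT_h.\label{eq:faraday}
\end{align}
\end{subequations}
We regard it as a special case of the following scheme.
Given $y_h^0\in X_h$ and $g\in L^1(0,T;X)$, find $y_h^{n+1}\in X_h$ such that
\begin{equation}\label{eq:scheme}
(y_h^{n+1}-y_h^n,v)_X+\Delta t\,a(y_h^{n+\frac12},v)=\int_{I_n}(g,v)_X\,dt\qquad\forall v\in X_h .
\end{equation}

\begin{lemma}[Solvability, stability, and equivalence]\label{lem:scheme}
Under Assumptions~\ref{ass:data} and~\ref{ass:disc}, the scheme \eqref{eq:scheme} has a unique solution, and
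\begin{equation}\label{eq:stab-h}
\max_{0\le n\le N}\|y_h^n\|_X\le\|y_h^0\|_X+\|g\|_{L^1(0,T;X)}.
\end{equation}
If $g=(\varepsilon^{-1}f,0)$ and $y_h^0\in\mathcal N_h^0\times\RT_h$, then \eqref{eq:scheme} is equivalent to \eqref{eq:CN}.
\end{lemma}

\begin{proof}
As $\mathcal N_h^0$ is finite dimensional, the form $(\cdot,\cdot)_X+\frac{\Delta t}2a$ is bounded on $X_h$ in the norm of $X$.
It is coercive by \eqref{eq:form}, so each step is uniquely solvable by the Lax--Milgram lemma.
The choice $v=y_h^{n+1}+y_h^n$ gives
\[
\|y_h^{n+1}\|_X^2-\|y_h^n\|_X^2\le\big(\|y_h^{n+1}\|_X+\|y_h^n\|_X\big)\int_{I_n}\|g\|_X\,dt .
\]
Hence $\|y_h^{n+1}\|_X\le\|y_h^n\|_X+\int_{I_n}\|g\|_X\,dt$, which proves \eqref{eq:stab-h}.

For $g=(\varepsilon^{-1}f,0)$, the tests $v=(\psi,0)$ give \eqref{eq:ampere}, and the tests $v=(0,b)$ give
\[
B_h^{n+1}=B_h^n-\Delta t\curl E_h^{n+\frac12}.
\]
If $B_h^n\in\RT_h$, the right-hand side lies in $\RT_h$ by Assumption~\ref{ass:disc}(i).
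This identity therefore holds exactly when $B_h^{n+1}$ lies in $\RT_h$ and satisfies \eqref{eq:faraday}.
The equivalence follows by induction.
\end{proof}

\subsection{Convergence of the discrete solution}

\begin{theorem}[Uniform convergence of the CN scheme]\label{thm:forward}
Let Assumptions~\ref{ass:data} and~\ref{ass:disc} hold.
Suppose that $y_h^0\in X_h$ converges to $y_0$ in $X$ and that $g_h\to g$ in $L^1(0,T;X)$.
Let $(y_h^n)$ solve \eqref{eq:scheme} with source $g_h$, and let $y$ be the weak solution with data $(y_0,g)$.
Then
\[
\max_{0\le n\le N}\|y_h^n-y(t^n)\|_X\to0,
\]
and both $y_h^{\rm pl}$ and $y_h^{1/2}$ converge to $y$ strongly in $L^\infty(0,T;X)$.
\end{theorem}

\begin{proof}
\emph{Step 1 (an exact discrete solution).}
Fix $w\in C^1([0,T];D)$.
The samples $R_hw^n$ lie in $D\cap X_h$, so \eqref{eq:form} gives, for $v\in X_h$,
\[
(R_hw^{n+1}-R_hw^n,v)_X+\Delta t\,a(R_hw^{n+\frac12},v)=\int_{I_n}(R_hw'+AR_hw^{1/2},v)_X\,dt .
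\]
That is, they solve \eqref{eq:scheme} with source $R_hw'+AR_hw^{1/2}$.
By \eqref{eq:Rh} and dominated convergence, $R_hw'\to w'$ in $L^1(0,T;D)$.
Since $R_hw(0)\to w(0)$, integration gives $R_hw\to w$ in $D$, uniformly in time.
By uniform continuity of $w$ and the bound in \eqref{eq:Rh}, also $R_hw^{1/2}\to w$ in $D$, uniformly in time.
Hence the source converges to $w'+Aw$ in $L^1(0,T;X)$.

\emph{Step 2 (stability).}
Put $\eta:=\|y_0-w(0)\|_X+\|g-w'-Aw\|_{L^1(0,T;X)}$.
Apply \eqref{eq:stab-h} to $y_h^n-R_hw^n$ and \eqref{eq:stab} to $y-w$.
By Step~1,
\[
\limsup\,\max_n\|y_h^n-w(t^n)\|_X\le\eta,\qquad\max_t\|w(t)-y(t)\|_X\le\eta .
\]
By Theorem~\ref{thm:wp} we can choose $w$ so that $\eta$ is arbitrarily small, which proves the first claim.
On $I_n$, both lifts are convex combinations of $y_h^n$ and $y_h^{n+1}$.
The second claim thus follows from the uniform continuity of $y$.
\end{proof}

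By Lemma~\ref{lem:scheme}, this proves \cite[Theorem~2]{AOKAR}, with norm convergence in place of weak-$*$ convergence.

\section{Optimal control of the Maxwell system}\label{sec:ocp}

Let $Y:=L^2(0,T;X)$.
For $g\in Y$, let $Gg\in Y$ be the weak solution with data $(0,g)$; by \eqref{eq:stab}, $\|G\|\le T$.
Define the bounded operator $\mathcal C:Z\to Y$ by $\mathcal Cz:=(\varepsilon^{-1}\chi_{\Omega_{\rm ctrl}}\curl z,0)$.
The solution of \eqref{eq:state} is then
\[
S(z)=y^{\rm src}+G\mathcal Cz,
\]
where $y^{\rm src}$ is the solution for $z=0$.
Put $y_d:=(E_d,B_d)$, and let $\chi$ denote multiplication by $\chi_{\Omega_{\rm obs}}$, an orthogonal projection in $Y$.
Problem \eqref{eq:objective}--\eqref{eq:state} asks for the minimizer over $Z$ of
\[
\mathcal J(z):=\tfrac12\|\chi(S(z)-y_d)\|_Y^2+\tfrac12\|z\|_Z^2 .
\]
Adjoints and gradients are taken in the inner products of $Y$ and $Z$, so that
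\begin{equation}\label{eq:grad}
\nabla\mathcal J(z)=z+\mathcal C^*G^*\chi(S(z)-y_d).
\end{equation}
The functional $\mathcal J$ is quadratic, with bounded Hessian $I+\mathcal C^*G^*\chi G\mathcal C\ge I$.
By the Lax--Milgram lemma it has a unique minimizer $\bar z$, characterized by $\nabla\mathcal J(\bar z)=0$.

\section{Fully discrete optimal control problem}\label{sec:discrete}

\paragraph{Discrete control space.}
Let $\mathcal Z_{h,\Delta t}\subset Z$ consist of the $\mathcal Z_h$-valued functions that are constant on each $I_n$, and let $P_h$ be the orthogonal projection of $Z$ onto $\mathcal Z_{h,\Delta t}$.
Then
\begin{equation}\label{eq:Ph}
P_hz\to z\quad\text{in }Z\qquad\text{for every }z\in Z.
\end{equation}
Indeed, Assumption~\ref{ass:disc}(ii) gives this for products $\varphi(t)\zeta(x)$ with $\varphi\in C([0,T])$ and $\zeta\in H(\curl;\Omega_{\rm ctrl})$, and these span a dense subspace of $Z$.

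\paragraph{Discrete state.}
For $g\in Y$, let $G_hg\in Y$ be the midpoint lift of the solution of \eqref{eq:scheme} with $y_h^0=0$.
For $z\in Z$, solve \eqref{eq:CN} with initial value $(E_h^0,B_h^0)$ and with $f$ as in \eqref{eq:state}.
By Lemma~\ref{lem:scheme}, the midpoint lift of this solution is
\[
S_h(z)=y_h^{\rm src}+G_h\mathcal Cz,
\]
where $y_h^{\rm src}$ corresponds to $z=0$.
Estimate \eqref{eq:stab-h} and Theorem~\ref{thm:forward} give
\begin{equation}\label{eq:Gh}
\|G_h\|\le T,\qquad G_hg\to Gg\ \text{ for all }g\in Y,\qquad S_h(z_h)\to S(z)\ \text{ whenever }z_h\to z\text{ in }Z,
\end{equation}
with both limits in the norm of $Y$.

\paragraph{Discrete cost functional.}
Let $y_{d,h}\to y_d$ in $Y$.
The averages of $y_d$ over the intervals $I_n$, used in~\cite{AOKAR}, have this property, because averaging is a contraction in $Y$ that converges on continuous functions.
The discrete cost and its gradient are defined on all of $Z$ by
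\begin{equation}\label{eq:grad-h}
\mathcal J_h(z):=\tfrac12\|\chi(S_h(z)-y_{d,h})\|_Y^2+\tfrac12\|z\|_Z^2,\qquad
\nabla\mathcal J_h(z)=z+\mathcal C^*G_h^*\chi(S_h(z)-y_{d,h}).
\end{equation}
The Hessian is again at least $I$.
Hence $\mathcal J_h$ has a unique minimizer $\bar z_h$ over $\mathcal Z_{h,\Delta t}$, and $\nabla\mathcal J_h(\bar z_h)$ is orthogonal to $\mathcal Z_{h,\Delta t}$.

\subsection{The discrete adjoint}

Define an isometry $\Theta$ of $Y$ by $(\Theta q)(t):=\theta q(T-t)$.

\begin{lemma}[Reciprocity]\label{lem:adjoint}
Under Assumptions~\ref{ass:data} and~\ref{ass:disc}, $G_h^*=\Theta G_h\Theta$.
Consequently, $G_h^*q\to G^*q$ in $Y$ for every $q\in Y$.
\end{lemma}

\begin{proof}
Let $g,q\in Y$.
Let $(u^n)$ and $(v^n)$ solve \eqref{eq:scheme} with zero initial values and sources $g$ and $\Theta q$, respectively.
Put $p^n:=\theta v^{N-n}\in X_h$, so that $p^N=0$ and $p^{1/2}=\Theta G_h\Theta q$ in $Y$.
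Test step $n$ for $u$ with $p^{n+\frac12}$, and step $N-1-n$ for $v$ with $\theta u^{n+\frac12}$.
By the symmetry in \eqref{eq:form}, the results are
\begin{align*}
(u^{n+1}-u^n,p^{n+\frac12})_X+\Delta t\,a(u^{n+\frac12},p^{n+\frac12})&=\int_{I_n}(g,p^{n+\frac12})_X\,dt,\\
(p^n-p^{n+1},u^{n+\frac12})_X+\Delta t\,a(u^{n+\frac12},p^{n+\frac12})&=\int_{I_n}(q,u^{n+\frac12})_X\,dt .
\end{align*}
The left-hand sides differ by $(u^{n+1},p^{n+1})_X-(u^n,p^n)_X$.
These differences sum to zero, since $u^0=p^N=0$.
Thus $(g,\Theta G_h\Theta q)_Y=(q,G_hg)_Y$, which is the first claim.
Passing to the limit in this identity by \eqref{eq:Gh} gives $G^*=\Theta G\Theta$.
Therefore $G_h^*q=\Theta G_h\Theta q\to\Theta G\Theta q=G^*q$.
\end{proof}

\subsection{Convergence of the discrete optimal controls}

\begin{theorem}[Convergence of optimal controls and states]\label{thm:control}
Let Assumptions~\ref{ass:data} and~\ref{ass:disc} hold, and let $y_{d,h}\to y_d$ in $Y$.
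Then, along every sequence $(h,\Delta t)\to(0,0)$,
\[
\bar z_h\to\bar z\quad\text{and}\quad\curl\bar z_h\to\curl\bar z\qquad\text{strongly in }L^2(0,T;L^2(\Omega_{\rm ctrl})^3).
\]
Moreover, the midpoint and piecewise linear lifts of the discrete optimal states converge to $S(\bar z)$ strongly in $L^\infty(0,T;X)$.
\end{theorem}

\begin{proof}
The difference $e_h:=P_h\bar z-\bar z_h$ lies in $\mathcal Z_{h,\Delta t}$, so it is orthogonal to $\nabla\mathcal J_h(\bar z_h)$.
As the Hessian of $\mathcal J_h$ is at least $I$,
\[
\|e_h\|_Z^2\le\big(\nabla\mathcal J_h(P_h\bar z)-\nabla\mathcal J_h(\bar z_h),e_h\big)_Z\le\|\nabla\mathcal J_h(P_h\bar z)\|_Z\,\|e_h\|_Z .
\]
By \eqref{eq:Ph} and \eqref{eq:Gh}, $P_h\bar z\to\bar z$ in $Z$ and $S_h(P_h\bar z)-y_{d,h}\to S(\bar z)-y_d$ in $Y$.
The operators $G_h^*$ have norm at most $T$ and converge strongly to $G^*$ by Lemma~\ref{lem:adjoint}.
Comparing \eqref{eq:grad-h} with \eqref{eq:grad}, we obtain
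\[
\nabla\mathcal J_h(P_h\bar z)\to\nabla\mathcal J(\bar z)=0\quad\text{in }Z.
\]
Hence $e_h\to0$ and $\bar z_h\to\bar z$ in $Z$, which is the first claim because $\alpha_1,\alpha_2>0$.
The second claim is Theorem~\ref{thm:forward} with $g_h=(\varepsilon^{-1}I_{\rm src},0)+\mathcal C\bar z_h$.
\end{proof}

Together with Proposition~\ref{prop:fem}, the case $\Omega_{\rm ctrl}=\Omega_{\rm obs}=\Omega$ gives \cite[Theorem~7]{AOKAR}.

\begin{remark}[The discrete control space]
We use the space $\mathcal Z_{h,\Delta t}$ defined at the start of \cite[Section~5]{AOKAR}, which carries no boundary condition.
The statement of \cite[Theorem~7]{AOKAR} writes $L^2(0,T;\mathcal N_h^0)$ for the same symbol.
With that space and $\Omega_{\rm ctrl}=\Omega_{\rm obs}=\Omega$, our proof applies after replacing $Z$ by $Z_0:=L^2(0,T;H_0(\curl;\Omega))$, and the limit is the minimizer over $Z_0$.

This limit need not be $\bar z$, so we read the superscript as a misprint.
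Indeed, for each $q\in Y$ the control $z=(G\mathcal C)^*q$ is optimal over $Z$ for the target $y_d=S(z)+q$.
If all these controls lay in $Z_0$, then $Z_0^\perp\subset\ker G\mathcal C=\ker\mathcal C$, since $G$ is injective, and so $\curl Z=\curl Z_0$.
But $\curl Z$ contains the constant fields, whereas every field in $\curl Z_0$ has spatial mean zero.
\end{remark}

\appendix
\section{Auxiliary results}\label{sec:appendix}

\begin{proposition}[N\'ed\'elec and Raviart--Thomas spaces]\label{prop:fem}
Let Assumption~\ref{ass:data} hold.
Consider shape-regular tetrahedral meshes of $\Omega$ with $h\to0$, and suppose that $\Omega_{\rm ctrl}$ is Lipschitz and is resolved by the meshes.
Let $\mathcal N_h^0$ and $\mathcal Z_h$ be the first-kind N\'ed\'elec subspaces of $H_0(\curl;\Omega)$ and $H(\curl;\Omega_{\rm ctrl})$, and let $\RT_h$ be the Raviart--Thomas space, all of a fixed degree $k\ge0$.
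Let $E_h^0$ be the $L^2$-projection of $E_0$ onto $\mathcal N_h^0$, and $B_h^0$ the $L^2$-projection of $B_0$ onto $\{b\in\RT_h:\divv b=0\}$.
Then Assumption~\ref{ass:disc} holds.
\end{proposition}

\begin{proof}
We use the following standard facts \cite[Chs.~3 and~5]{MonkBook}.
\begin{enumerate}[(a)]
\item On a bounded Lipschitz domain, fields that are smooth up to the boundary are dense in $H(\curl)$ and in $H(\divv)$.
\item The N\'ed\'elec interpolants of such a field converge to it in $H(\curl)$. They have zero tangential trace if the field has compact support.
\item $\curl\mathcal N_h^0\subset\RT_h$. The RT interpolants of a field in $H^1(\Omega)^3$ converge to it in $L^2$, and they are divergence free if the field is.
\end{enumerate}
These give (i) and (ii).
Since $C_c^\infty(\Omega)^3$ is dense in $L^2(\Omega)^3$, they also give $E_h^0\to E_0$.

By (c), the convergence $B_h^0\to B_0$ follows once $B_0$ is an $L^2$-limit of divergence-free $H^1$ fields.
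Choose $b_j\in C^\infty(\overline\Omega)^3$ with $b_j\to B_0$ in $H(\divv;\Omega)$.
On a ball containing $\overline\Omega$, solve $\Delta\varphi_j=\chi_\Omega\divv b_j$ with zero Dirichlet data.
Elliptic regularity on the ball gives $\|\varphi_j\|_{H^2}\le C\|\divv b_j\|_{L^2(\Omega)}\to0$.
The fields $b_j-\nabla\varphi_j\in H^1(\Omega)^3$ are therefore divergence free in $\Omega$ and converge to $B_0$ in $L^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Antil}
H.~Antil.
Well-posedness and approximation of weak solutions to time dependent Maxwell's equations with $L^2$-data.
arXiv:2510.20752, 2025.

\bibitem{AOKAR}
H.~Antil, Y.~Owusu-Agyemang, R.~Khandelwal, J.~Adriazola, and D.~Ridzal.
Structure-preserving optimal control of Maxwell's equations with applications to source cloaking.
arXiv:2605.00212, 2026.

\bibitem{Ball}
J.~M. Ball.
Strongly continuous semigroups, weak solutions, and the variation of constants formula.
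\emph{Proc. Amer. Math. Soc.}, 63:370--373, 1977.

\bibitem{BHKKLT}
F.~Bozorgnia, M.~Holst, A.~Kumar, V.~Kungurtsev, M.~Licht, and G.~Tsogtgerel.
Optimal control in Hilbert complex spaces with finite element exterior calculus.
arXiv:2608.25266, 2026.

\bibitem{BSTW}
A.~Buchinger, C.~Seifert, S.~Trostorff, and M.~Waurick.
Spatial approximation for evolutionary equations.
arXiv:2512.15354, 2025.

\bibitem{BIP}
J.~Burns, K.~Ito, and G.~Propst.
On non-convergence of adjoint semigroups for control systems with delays.
ICASE Report 87-47, 1987.

\bibitem{Dorn}
O.~Dorn.
Time-reversal and the adjoint method with an application in telecommunication.
arXiv:math/0412379, 2004.

\bibitem{Gibson}
J.~S. Gibson.
The Riccati integral equations for optimal control problems on Hilbert spaces.
\emph{SIAM J. Control Optim.}, 17:537--565, 1979.

\bibitem{LR}
P.~D. Lax and R.~D. Richtmyer.
Survey of the stability of linear finite difference equations.
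\emph{Comm. Pure Appl. Math.}, 9:267--293, 1956.

\bibitem{Lee}
J.~J. Lee.
Numerical approximation of distributed optimal control problems governed by linear thermo-poroelasticity.
arXiv:2609.24448, 2026.

\bibitem{MM}
Ch.~G. Makridakis and P.~Monk.
Time-discrete finite element schemes for Maxwell's equations.
\emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 29:171--197, 1995.

\bibitem{Monk93}
P.~Monk.
An analysis of N\'ed\'elec's method for the spatial discretization of Maxwell's equations.
\emph{J. Comput. Appl. Math.}, 47:101--121, 1993.

\bibitem{MonkBook}
P.~Monk.
\emph{Finite Element Methods for Maxwell's Equations}.
Oxford University Press, 2003.

\bibitem{Pazy}
A.~Pazy.
\emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}.
Springer, 1983.

\bibitem{RY}
J.~Renner and I.~Yousept.
Finite element analysis of Maxwell's equations with time-varying coefficients and nonlinear E-H coupling: convergence and exponential decay.
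arXiv:2609.32967, 2026.

\bibitem{WY}
M.~Winckler and I.~Yousept.
Fully discrete scheme for Bean's critical-state model with temperature effects in superconductivity.
\emph{SIAM J. Numer. Anal.}, 57:2685--2706, 2019.

\bibitem{WDK}
K.~Wiratama, K.~Duru, and Y.~Kim.
A space-time dual-pairing summation-by-parts framework for forward and adjoint wave equations.
arXiv:2603.17014, 2026.

\end{thebibliography}

\end{document}
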